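# Adaptive min-max regret independent-set problems on interval graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the maximum weighted independent-set problem on $n$ intervals when the uncertain weight of each interval is announced at its left endpoint, at which moment the interval must be accepted or rejected. The goal is a deterministic policy that minimizes the maximum regret with respect to the best independent set in hindsight. This problem is solvable in polynomial time when the scenarios are listed explicitly, and PSPACE-complete when the scenario set is a Cartesian product of explicitly listed sets. Our main result concerns the Cartesian case. The regret of the best policy can be matched within a factor $O(\log n\log\log n)$ in polynomial time, and within a constant factor in quasi-polynomial time.

**Keywords:** min-max regret; multi-stage robust optimization; interval graphs; independent set; approximation algorithms.

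## 1 Introduction

Selecting non-overlapping time slots of maximum total value is the maximum weighted independent-set problem on an interval graph. One application is the purchase of television advertising slots, whose audiences are only known to lie in certain ranges [11]. Talla Nobibon and Leus [12] studied this problem under the robustness criteria of [9]. They proved NP-hardness for two scenarios and strong NP-hardness for an unbounded number. For Cartesian scenario sets, they showed that only extreme weights matter for the min-max regret. Kasperski and Zieliński [8] then proved that this last problem is NP-hard, and that the midpoint method of [7] approximates it within a factor 2.

In these models the independent set is fixed before any weight is known. The vertices of an interval graph, however, occur in time, and the value of a slot may well be known by the time it starts. The decision maker then needs a *policy*, whose regret can be much smaller than that of any fixed set. We ask how closely an efficient algorithm can match the best policy for a given instance.

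For explicit scenario sets, adaptivity makes the problem polynomial. For Cartesian products it makes the problem PSPACE-complete, and neither the midpoint method nor the reduction to extreme weights remains valid. Nevertheless, we obtain an $O(\log n\log\log n)$-approximation in polynomial time and a constant-factor approximation in quasi-polynomial time. There is no restriction on the intervals or on the size of the weights. To our knowledge, these are the first approximation guarantees for this problem. They extend to shortest paths in acyclic digraphs in which each node has its own list of cost vectors, with a smallest and a largest member (Corollary 2).

A two-stage regret model is studied in [4]. Multi-stage robust versions of many NP-hard problems are PSPACE-complete [5], and so is deciding the best competitive ratio in the Canadian traveller problem [10]. Closest to our methods is work on regret in weighted automata [6] and on *token games* [1, 2], in which an adversary must reveal a few competing solutions step by step. We borrow from [1, 2] the token games, the copying argument behind Lemma 1, and the use of simulated players to follow many tokens. The copying argument alone gives a factor $n$. The improvement comes from showing that it suffices to compete with $O(\log n)$ partial solutions at a time, and that these can be selected online.

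Section 2 defines the problem and Section 3 determines its exact complexity. Section 4 states the main theorem and introduces the token game. The policy is described in Section 5 and analyzed in Section 6. Section 7 lists open questions.

## 2 Definitions and problem statement

We are given $n\ge2$ intervals $I_i=[l_i,r_i]$ with $l_1<\dots<l_n$, and a finite set $S$ of scenarios. A scenario is a vector $w$ of non-negative integer weights. Either $S$ is listed explicitly, or $S=\prod_{i=1}^nW_i$ and each set $W_i$ is listed explicitly. In the second case we write $L_i=\min W_i$ and $U_i=\max W_i$.

A *policy* $\pi$ accepts or rejects $I_i$ as a function of $w_1,\dots,w_i$, and the accepted intervals must be pairwise disjoint. Let $F_w(\pi)$ be their total weight, and let $F_w^*$ be the maximum weight of an independent set. The adaptive problem is

$$\text{(AdRMWIS)}\qquad Z^*=\min_\pi Z(\pi),\qquad\text{where } Z(\pi)=\max_{w\in S}\ \{F_w^*-F_w(\pi)\}.$$

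A *$\rho$-approximation* is an online algorithm that executes a policy $\pi$ with $Z(\pi)\le\rho Z^*$. Its running time includes preprocessing and all $n$ decisions.

As an example, take two overlapping intervals with $W_1=W_2=\{0,2\}$. Every fixed independent set has maximum regret 2, whereas $Z^*=0$. If the intermediate value 1 is added to $W_1$, then $Z^*=1$.

For Cartesian products we use a path formulation on the nodes $1,\dots,n+1$. Node $i\le n$ has a rejection arc of weight 0 to $i+1$. It also has an acceptance arc of weight $w_i$ to the first interval that starts after $r_i$, or to $n+1$ if there is none. Independent sets correspond to paths from 1 to $n+1$. Let $D(i)$ be the maximum weight of a path from $i$ to $n+1$ under the scenario $U$. The *cost* of an arc $(i,i')$ is $D(i)-D(i')$ minus its weight. The regret of a path from 1 to $n+1$ is then its cost minus the minimum cost of such a path. Moreover:

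* (C1) all costs are non-negative;
* (C2) the cost of an arc leaving $i$ depends only on $w_i$ and is non-increasing in $w_i$;
* (C3) if $w_i=U_i$, then some arc leaving $i$ has cost 0.

Paths are traversed in *stages* $1,\dots,n$, an arc with tail $j$ being traversed in stage $j$. The *position* of a path before stage $j$ is its first node that is at least $j$. For a path $Y$, we write $Y[a,b]$ for the cost of its arcs with tails in $[a,b]$. The same notation is used for half-open intervals and for sums of other quantities indexed by stages. The *toll* of a node is the least cost of an arc leaving it. The *slack* of an arc is its cost minus the toll of its tail.

Given a path $X$ and a scenario $w$, let $w^+$ and $w^-$ agree with $w$ on the nodes of $X$, and with $U$ and $L$, respectively, elsewhere. By (C2), the regret of $X$ under $w$ is at most its regret under $w^+$. Hence some optimal policy $\pi^*$ reads only the weights of the nodes it visits: take any optimal policy and show it $U_i$ at all other nodes.

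We also use the following *covering fact*. Every finite family of intervals has a subfamily with the same union that splits into two classes of pairwise disjoint intervals.

## 3 Exact complexity

**Proposition 1.** *AdRMWIS can be solved in polynomial time when $S$ is listed explicitly.*

**Proof:** A state consists of the stage, the first interval still available, and the set of scenarios consistent with the weights seen so far. There are $O(n^2|S|)$ states. Let the value of a state be the best guarantee on $F_w^*$ minus the weight still to be collected. After stage $n$ the scenario is known and the value is $F^*_w$. Earlier values follow by maximizing over the next weight and minimizing over the decision. □

The next problem is PSPACE-complete [3]. (In [3] each move chooses one of two numbers; subtracting the smaller one gives the form below.)

> **Instance:** Non-negative integers $\alpha_1,\dots,\alpha_m$, each owned by player $\exists$ or player $\forall$, and a target $T\ge0$.
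> **Question:** For $i=1,\dots,m$ in turn, the owner of $\alpha_i$ chooses $u_i\in\{0,\alpha_i\}$. Can $\exists$ force $\sum_iu_i=T$?

**Proposition 2.** *For Cartesian products with weights encoded in binary, deciding whether $Z^*\le\theta$ is PSPACE-complete, even when $|W_i|\le2$ for all $i$.*

**Proof:** The problem is a game of $2n$ moves with an efficiently computable payoff, so it is in PSPACE. For hardness we place a long interval over a row of pairs, as in [8]. Let $\theta$ be $T$ plus the sum of the numbers owned by $\exists$, and let $M=\theta+1$. Create $J=[0,2]$ with weight $M$, and $J'=[1,4m+4]$ with weight in $\{0,M+\theta+T\}$. For each $i$ create $J_i=[4i,4i+2]$ and $J_i'=[4i+1,4i+3]$. Their weight sets are $\{\alpha_i\}$ and $\{0,3\alpha_i\}$ if $\exists$ owns $\alpha_i$, and $\{0,\alpha_i\}$ and $\{0,2\alpha_i\}$ otherwise.

Let $p_i$ be the weight collected in pair $i$, and let $e_i$ be the larger weight in that pair minus $p_i$. If $J$ is accepted, the regret is at most
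$$\max\Big\{\sum_ie_i,\ \theta+T-\sum_ip_i\Big\},$$
with equality when $J'$ has its larger weight. In a pair of $\exists$, we read acceptance of $J_i$ as $u_i=\alpha_i$ and rejection as $u_i=0$, and we put $\bar e_i=u_i+\alpha_i$. In a pair of $\forall$, let $u_i$ be the weight of $J_i$, and put $\bar e_i=u_i$. Then $\sum_i\bar e_i=\theta-T+\sum_iu_i$.

Suppose first that $\exists$ wins. Accept $J$ and follow the winning strategy in the pairs of $\exists$. In the pairs of $\forall$, accept $J_i$ when its weight is positive. Accept $J_i'$ whenever possible. Then $p_i\ge u_i$ and $e_i\le\bar e_i$, so the regret is at most $\theta$.

Suppose now that $\forall$ wins. If a policy rejects $J$, give $J'$ weight 0, so that the regret is at least $M$. Otherwise give $J'$ its larger weight and follow the winning strategy of $\forall$. Give $J_i'$ its larger weight exactly when $J_i$ was accepted. Then $p_i\le u_i$ and $e_i\ge\bar e_i$. Since $\sum_iu_i\ne T$, the regret exceeds $\theta$. □

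## 4 Approximation and the token game

From now on $S$ is a Cartesian product.

**Theorem 1.** *Let $t$ be an integer with $1\le t\le\lceil\log_2n\rceil$, and let $N=\lceil(\log_2n)/t\rceil$. AdRMWIS with a Cartesian scenario set has a deterministic $O(N\log 2N)$-approximation whose running time is $n^{O(t)}$ times a polynomial in the input length.*

**Corollary 1.** *AdRMWIS with a Cartesian scenario set has an $O(\log n\log\log n)$-approximation in polynomial time and an $O(1)$-approximation in quasi-polynomial time.*

We begin with a rough estimate of $Z^*$, which allows us to round the costs.

**Lemma 1.** *In polynomial time one can compute a number $\Delta\le Z^*$ and a policy with maximum regret at most $n\Delta$.*

**Proof:** A player and a token start at node 1. In stage $j$ an adversary announces $w_j$. The player then moves if it is at $j$, after which the adversary moves the token if it is at $j$. The player pays its own cost minus that of the token. Let $\Delta$ be the value of this game, computed by dynamic programming over the stage and the two positions. Playing $\pi^*$ shows that $\Delta\le Z^*$.

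Our policy makes, at each node, the move that is optimal when the token is at the same node. The values of these states do not increase along its path $X$, because the token could copy each move. Fix a scenario, and let $Y$ be a path that agrees with $X$ up to node $x$. Optimal play from $x$ against a token following $Y$ gives a path that agrees with $X$ for one more arc and costs at most $\Delta$ more than $Y$. Starting from a cheapest path, we reach $X$ in at most $n$ such steps. □

If $\Delta=0$ we are done. Otherwise put $\delta=\Delta/n$ and replace each cost $c$ by $\lfloor c/\delta\rfloor$. This preserves (C1)–(C3) and changes the cost of any path by at most $n$ units of size $\delta$. All costs below are the rounded ones. With $\Gamma=2Z^*/\delta+2n$, the policy $\pi^*$ has regret at most $\Gamma/2$, and
$$n\le\Gamma\le4n^2,\qquad \delta\Gamma\le4Z^*.$$
It thus suffices to achieve regret $O(\Gamma N\log2N)$. The algorithm does not need to know $\Gamma$.

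The *token game* has parameters $k$ and $H$. A state consists of the stage, the position of a player, and at most $k$ tokens. Each token has a position and a *handicap* in $\{0,\dots,H\}$. Initially the player is at node 1 and there are no tokens. Stage $j$ runs as follows.

1. The adversary announces $w_j\in W_j$.
2. If the player is at $j$, it moves along an arc.
3. The adversary replaces the tokens by at most $k$ tokens. Each is a copy of an old token, or a new token with handicap 0 at the position that the player had before step 2. Every token at $j$ moves along an arc chosen by the adversary. Each handicap is increased by the token's cost in this stage and decreased by the player's cost.
4. The player pays as a *penalty* the least $g_j\ge0$ whose addition makes all handicaps non-negative, and $g_j$ is added to all handicaps. The adversary may then discard tokens, and must discard those with handicap above $H$.

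The player minimizes the total penalty. Optimal moves and state values can be computed by dynamic programming over $(nH)^{O(k)}$ states.

Let $Q$ be the player's path. Suppose that a token, traced back through its copies, was created in stage $a$ and has followed the path $T$. Its handicap after stage $b$ is
$$T[a,b]-Q[a,b]+g[a,b]\ \ge\ 0.\tag{1}$$
A *probe* is a new token that takes a cheapest arc from the player's node and is discarded in the same stage. It forces a penalty of at least the slack of the player's arc.

Let $\Lambda(p)$ be the value of the state before stage $p$ with the player at $p$ and no tokens, and let $\Lambda(n+1)=0$. Since tokens can be discarded, every state with the player at $p$ has value at least $\Lambda(p)$.

**Lemma 2.** *For all $k$ and $H$, a player that follows $\pi^*$ pays a total penalty of at most $\Gamma$. In particular $\Lambda(1)\le\Gamma$, and the path of $\pi^*$ has total slack at most $\Gamma$ in every scenario.*

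**Proof:** Let $Q$ be the player's path. Take the last stage $b$ with a positive penalty. Some token, created in a stage $a$, satisfies (1) with equality. Repeat the argument on the stages before $a$. We obtain disjoint windows $[a_i,b_i]$ and token paths $T_i$ such that the total penalty is
$$\sum_i\big(Q[a_i,b_i]-T_i[a_i,b_i]\big).$$
We may take $a_i$ to be the node of $Q$ at which $T_i$ starts.

Raise the weights off $Q$ to $U$. This does not change the path of $\pi^*$ or increase any cost. By (C3), we can extend $T_i$ after stage $b_i$ at no cost until it reaches a node $z_i$ of $Q$. Apply the covering fact to the intervals $[a_i,z_i)$. The total penalty is at most the sum of $Q[a_i,z_i)-T_i[a_i,z_i)$ over the resulting subfamily. Within each of its two classes, the detours can be inserted into $Q$ simultaneously. Each class therefore contributes at most the regret of $\pi^*$, which is at most $\Gamma/2$. The bound on the slack follows by using probes. □

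## 5 The policy

Fix $\varepsilon=1/256$. We use the token game with $k=O(t)$ and with $H$ a sufficiently large constant multiple of $n^3$, in particular $H\ge8n^3$.

**Followers.** A *follower* is a simulated player that always makes an optimal move in its own copy of the game, with the algorithm acting as adversary. We identify a follower with its path. One follower, $X$, makes the actual decisions. Its only child $P$ is the root of a balanced binary tree of followers with $N$ leaves. Every follower is thus at most $d=1+\lceil\log_2N\rceil$ levels below $X$.

In stage $j$ all followers are shown the true weight if $X$ is at $j$, and $U_j$ otherwise. They therefore all play under the scenario $w^+$ determined by $X$. Let $m_j$ be the toll of $j$ under $w^+$, so that $m_j=0$ off $X$.

Every follower is probed whenever it moves. Every follower also *watches* its children, and every leaf watches $X$. To watch a path $Y$, we create a new token whenever the follower and $Y$ have the same position before a stage. This token follows $Y$ and is discarded as soon as the two positions agree again.

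Let $\Phi_j$ be the value of the state of $X$'s game before stage $j$. Then
$$\Gamma\ge\Phi_1\ge\dots\ge\Phi_{n+1}=0,\qquad\text{and}\qquad\Phi_v=\Lambda(v)\ \text{ if $v$ lies on both $X$ and $P$.}\tag{2}$$

**Scouts.** For a node $j$ of $X$ and a later node $q$, the *mission* $(j,q)$ is a cheapest path from $j$ to $q$ when $j$ has its true weight and all later nodes have their smallest weights. Let $c(j,q)$ be its cost minus $m_j$. Under $w^+$ the mission costs at most $m_j+c(j,q)$.

A *scout* is a token in the game of a leaf. It is copied in stage $j$ from the token that watches $X$, and it then follows a mission $(j,q)$. There are two kinds of scouts.

*Timed scouts.* Each mission $(j,q)$ with $c=c(j,q)\le8n^3$ receives a class and a *due time* $\tau$, measured in accumulated tolls. Missions with $c=0$ form one class and have $\tau=m[1,j]$. Otherwise the class is the integer $i$ with $2^i\le\varepsilon c<2^{i+1}$, and $\tau$ is $m[1,j]+(1+\varepsilon)c$ rounded up to a multiple of $2^i$. In both cases
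$$(1+\varepsilon)c\le\tau-m[1,j]\le(1+2\varepsilon)c.\tag{3}$$
After each stage $j$, we select in each class from the previously retained missions and the new ones. For each due time greater than $m[1,j]$, we retain the mission with the largest endpoint $q$. Among all missions with due time at most $m[1,j]$, we also retain the one with the largest endpoint. A mission is dropped once its scout reaches the endpoint.

There are $O(\log n)$ classes, and each retains $O(1/\varepsilon)$ missions. We give $O(t)$ classes to each leaf, which keeps a scout for every retained mission of these classes.

*Guards.* A mission $(j,q)$ is *steep* if $\varepsilon\,c(j,q)<\Phi_j-\Lambda(q)$. A *guard* is a scout that follows a steep mission, and its *level* is $\Lambda(q)$. From $q$ on, it makes at each node the move that is optimal for a player without tokens. It *expires* at the start of the first stage $z\ge q$ before which it is at node $z$ together with $X$ and $P$, where $z=n+1$ is allowed.

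Because a probe is always possible, each move of a guard from $q$ on decreases $\Lambda$ by at least its slack. By (2), a guard that expires at $z$ satisfies
$$\Phi_z\le\Lambda(q)-(\text{its total slack from $q$ on}).\tag{4}$$
One fixed leaf keeps at most two guards, called the *leader* and the *reserve*. Algorithm 1 gives the rules for them and the order of all operations.

**Algorithm 1** Stage $j$ of the policy

1. Discard expired guards. If there is no leader, the reserve (if any) becomes the leader.
2. Show the weight and let all followers move. Accept $I_j$ if $X$ takes its acceptance arc.
3. If $j$ is a node of $X$, compute the missions from $j$ and select the timed scouts to be retained. Take a steep mission from $j$ of smallest level, if there is one. Make it the reserve, unless the current reserve has at most that level.
4. Carry out steps 3 and 4 of the token game for every follower.

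The running time is as stated in Theorem 1.

## 6 Analysis of the regret

A node $v$ of $X$ is *late* if some mission $(j,q)$ with $j<v<q$ has due time at most $m[1,v]$. It is *guarded* if there is a leader after step 1 of Algorithm 1 in stage $v$. It is *free* if it lies on $P$ and is neither late nor guarded. For a stage $y$, let $y^+$ be the first free node that is at least $y$, or $n+1$ if there is none.

Let $f_j=m_j$ if $j$ is free and $f_j=0$ otherwise. Write the cost of $X$ in stage $j$ as $f_j+A_j$. We first show that the total of $A$ is small. We then show that a good policy can avoid only few of the free tolls.

**Lemma 3.** *No token is lost because its handicap exceeds $H$, and $A[1,n]=O(Nd\,\Gamma)$.*

**Proof:** By Lemma 2 and the probes, every follower has total penalty and total slack at most $\Gamma$. For a follower $Q$, let $B^Q_j=m_j$ if $j$ is not on $Q$, and $B_j^Q=0$ otherwise.

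Suppose that no token has been lost before stage $v$. Applying (1) to the tokens that watch children gives $X[1,v]\le Q[1,v]+d\Gamma$. Also $X[1,v]\ge m[1,v]$ and $Q[1,v]\le m[1,v]-B^Q[1,v]+\Gamma$. Hence
$$B^Q[1,v]\le(d+1)\Gamma.$$
By (1), a watching token then has handicap at most $(d+3)\Gamma$.

For a leaf $Q$, let $\omega^Q_j$ be the sum of $B_j^Q$, the penalty of $Q$ in stage $j$, and the slack of $X$ in stage $j$. Then $\omega^Q[1,v]\le(d+3)\Gamma$. Consider a scout of $Q$ that was launched at $j$ and is present in stage $v$. Let $m_j+c$ be its cost on $[j,v]$. Its token was created at the last common node $j_0\le j$ of $X$ and $Q$, and followed $X$ up to $j$. By (1), its handicap is at most $c-m(j,v]+\omega^Q[j_0,v]$.

For a timed scout, $c\le8n^3$. For a guard, $c\le\Gamma/\varepsilon+B^P[1,v]$. All handicaps are therefore $O(n^3)$, and no token is lost in stage $v$ either. Since handicaps are non-negative, and by the choice of $j_0$, we also have
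$$m(j,v]\le c+\omega^Q[j_0,v],\qquad m(j_0,j]\le\omega^Q[j_0,v].\tag{5}$$

Let $v$ be late. By the selection rule, some mission $(j,q)$ retained before stage $v$ has $q>v$ and due time at most $m[1,v]$. By (3), its scout has $(1+\varepsilon)c\le m(j,v]$. Then (5) gives
$$m(j_0,v]\le(2+1/\varepsilon)\,\omega^Q[j_0,v].$$
Apply the covering fact to the intervals $(j_0,v]$ of each leaf separately. The late nodes have total toll $O(Nd\Gamma)$.

Now take a leader launched at $j$ that expires at $z$. From the end of its mission until $z$, it pays tolls only at nodes off $P$. By steepness and (4), it has $c\le(\Phi_j-\Phi_z)/\varepsilon+B^P[j,z)$ for $v=z-1$. Then (5) gives
$$m(j_0,z)\le2\omega^Q[j_0,z)+B^P[j_0,z)+(\Phi_{j_0}-\Phi_z)/\varepsilon.$$
These intervals cover the guarded nodes, whose total toll is therefore $O(d\Gamma)$ by the covering fact. Adding $B^P[1,n]$ and the slack of $X$ completes the proof. □

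The next lemma describes what $X$ could have done after any one of its moves.

**Lemma 4.** *Let $x\le n$ be a node of $X$, let $w'$ agree with $w$ on $X$, and let $T_1,T_2,T_3$ be paths from $x$ to $n+1$. There is a path $R$ from $x$ to $n+1$ that starts with the arc of $X$ and has the following property. Use the weights $w'$ on $R$ and $U$ elsewhere. If $y>x$ and $q$ is the position of $R$ before stage $y$, then*
$$R[x,y)\le T_i[x,y)+\Phi_x-\Lambda(q)\qquad\text{whenever }T_i[x,y)-m_x\le H.$$

**Proof:** Return to stage $x$ of $X$'s game, just after the player's move. Replace the tokens by three new ones that follow the paths $T_i$, and let the player continue optimally. In stage $j$, announce $w'_j$ if the player is at $j$ and $U_j$ otherwise. Let $R$ be the player's path. The penalties on $[x,y)$ sum to at most $\Phi_x-\Lambda(q)$.

The penalty in stage $x$ is at most the player's cost minus $m_x$, and each later penalty is at most the player's cost in that stage. So before stage $y$ the handicap of token $i$ never exceeds $T_i[x,y)-m_x$. The token can be kept, and (1) gives the result. □

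We call $R$ the *response* at $x$. Paths $T_i$ that end before $n+1$ are extended arbitrarily.

**Proposition 3.** *Let $a_0$ be a node of $X$ and let $b>a_0$ be free. Suppose that a path $Y_0$ from $a_0$ to a node beyond $b$ has no node of $X$ in $(a_0,b]$ and has total slack $\kappa\le\Gamma$ under $w^+$. Then*
$$f(a_0,b]\le2\kappa+106A[a_0,b]+424\big(\Phi_{a_0}-\Phi_{(b+1)^+}\big).$$

The difficulty is that $Y_0$ is only known to be cheap under $w^+$, whereas missions are priced with the smallest weights. Responses under $w^-$ connect the two scenarios.

**Proof:** Subtract $m_{a_0}$ from the cost of every arc leaving $a_0$, so that its toll becomes 0. This affects neither the values $c(j,q)$ nor Lemma 4, and does not increase $A$. Now $Y_0[a_0,b]\le\kappa$ under $w^+$.

*Step 1: a rough bound.* Take a path from $a_0$ that first deviates from $X$ at a node $x\le b$. Lemma 4 with $w'=w^+$ gives a path that follows $X$ for one more arc and costs at most $\Gamma$ more on $[a_0,b]$. Starting from $Y_0$ and repeating at most $n$ times, we get
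$$X[a_0,b]\le(n+1)\Gamma\le8n^3\le H.\tag{6}$$
The same bound holds for the intermediate paths, so Lemma 4 applies each time.

*Step 2: two inequalities.* For a node $a\in[a_0,b]$ of $X$ and $a<y\le b+1$, define
$$E(a,y)=A[a,y)+2\varepsilon X[a,y)+2(\Phi_a-\Phi_{y^+}).$$
For $y>b+1$, put $E(a,y)=E(a,b+1)$. This function is non-decreasing in $y$. We claim that every path $Y$ from $a$ to a node at least $y$, where $y\le b+1$, satisfies
$$Y[a,y)\ge X[a,y)-E(a,y)\quad\text{under }w^-.\tag{7}$$

To see this, truncate $Y$ at its position before stage $y$ and cut it at the nodes of $X$. A piece from $j$ to $q$ costs at least $m_j+c(j,q)$. The free nodes in $(j,q)\cap[a,y)$ are not late, so by (3) their tolls sum to at most $(1+2\varepsilon)c(j,q)$. If $c(j,q)>8n^3$, the same bound follows from (6). Thus $f[a,y)\le(1+2\varepsilon)Y[a,y)$, which implies (7).

Next, let $x\in[a,b]$ be a node of $X$, and let $T_1,T_2$ be paths from $x$. Let $R$ be the response at $x$ for $w'=w^-$, with $T_3$ following $X$. We claim that, with the weights of Lemma 4,
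$$R[x,y)\le T_i[x,y)+E(a,y)\qquad(i=1,2;\ x<y\le b+1).\tag{8}$$

Let $q$ be the position of $R$ before stage $y$, and put $e=\Phi_x-\Lambda(q)$. By (6), Lemma 4 applies to $T_3$ and gives $R[x,y)\le X[x,y)+e$. Let $j$ be the last node of $X$ on $R$ with $j<y$. Then $c(j,q)\le R[x,y)$.

If the mission $(j,q)$ is not steep, then $\Lambda(q)\ge\Phi_{y^+}-\varepsilon c(j,q)$. If it is steep, then even $\Lambda(q)\ge\Phi_{y^+}$. Indeed, after stage $j$ some guard has level at most $\Lambda(q)$, and guards are replaced only by guards of smaller level. If $\Lambda(q)<\Phi_{y^+}$, then $y^+\le n$, and by (4) no such guard expires at or before $y^+$. The free node $y^+$ would then be guarded, which is impossible.

In both cases $e\le\Phi_a-\Phi_{y^+}+\varepsilon(X[a,y)+e)$, and hence $e\le E(a,y)$. Lemma 4 now gives (8) when $T_i[x,y)\le H$. When $T_i[x,y)>H$, (8) follows from the inequality for $T_3$.

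*Step 3: moving the starting point.* A *route* from a node $a\in[a_0,b]$ of $X$ is a path $Y$ from $a$ that ends at its first node beyond $b$, together with a *switch node* $y>a$ on $Y$. Its cost $\|Y\|$ is computed under $w^-$ before $y$ and under $w^+$ from $y$ on. The part from $y$ on is its *suffix*. Let
$$\gamma(a)=X[a,b]-\min\{\|Y\|:\ Y\text{ is a route from }a\}.$$

We claim that either $\gamma(a)\le3E(a,b+1)$, or there is a node $s$ of $X$ with
$$(a+1)^+\le s\le b\qquad\text{and}\qquad\gamma(a)\le\gamma(s)+53E(a,s).\tag{9}$$

Choose a route $(Y,y)$ from $a$ that minimizes $\|Y\|-2E(a,y)$. Let $\zeta=\|Y\|$, and let $\lambda$ be the cost of its suffix. This choice gives
$$\gamma(a)\le X[a,b]-\zeta+2E(a,y).\tag{10}$$
It also gives, for every route $(Y',y')$ from $a$ and every $\eta\ge0$,
$$\|Y'\|\le\zeta+\eta+E(a,y')\ \Longrightarrow\ \|Y'\|\le\zeta+2\eta+2E(a,y),\tag{11}$$
because the premise and minimality imply $E(a,y')\le\eta+2E(a,y)$.

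If $y>b$, then (7) and (10) yield $\gamma(a)\le3E(a,b+1)$. So assume $y\le b$, and put $v=y^+\le b$ and $E_1=E(a,v)$. There is no free node in $[y,v)$, so (7) implies
$$X[a,v)+\lambda\le\zeta+E_1.\tag{12}$$
By (C3), there is a path $O$ from $v$ to $n+1$ that has cost 0 under $U$.

*(a) A cheap route meets $O$ before its switch node.* Consider the routes from $a$ with cost at most $\zeta+4E_1$ and suffix cost at most $\lambda$. The route $Y$ is one of them. Choose one, $Y_1$, that follows $X$ for the longest initial segment. If it follows $X$ up to $v$, then its part from $v$, together with (10), shows that $\gamma(a)\le\gamma(v)+6E_1$, and (9) holds.

Otherwise $Y_1$ first deviates at some $x<v$. Take the response $R$ at $x$, where $T_1$ follows $Y_1$, and $T_2$ follows $X$ to $v$ and then $O$. Let $y'$ be the first node of $R$ after $x$ that lies beyond $b$ or on the suffix of $Y_1$. Let $Y'$ be the route with switch node $y'$ that follows $X$ to $x$, then $R$ to $y'$, and then $Y_1$ if $y'\le b$. It follows $X$ longer than $Y_1$ does, and its suffix costs at most $\lambda$.

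Suppose that $R$ has no node of $O$ before $y'$. Then $T_2$ pays nothing on $O$ before stage $y'$. By (8) and (12), $\|Y'\|\le\zeta+E_1+E(a,y')$. By (11), $\|Y'\|\le\zeta+4E_1$, contrary to the choice of $Y_1$.

Hence $Y'$ contains a node $u$ of $O$ with $u<y'$ and $u\le b$. Inequality (8) for $T_1$, followed by (11), gives $\|Y'\|\le\zeta+10E_1$.

*(b) A cheap route passes through a later node of $X$.* Let $s$ be the last node of $X$ on $O$ with $s\le u$. Then $v\le s\le b$. Put $E_2=E(a,s)\ge E_1$. Let $K$ be the path that follows $O$ from $s$ to $u$ and then follows $Y'$. Let $\rho$ be its cost under $w^+$ with the weight of $s$ raised to $U_s$. By the choice of $s$, the part of $K$ before $u$ costs nothing. Applying (7) to $Y'$ on $[a,s)$, we obtain
$$X[a,s)+\rho\le\zeta+11E_2.\tag{13}$$

Consider the routes from $a$ with switch node at least $s$ and cost at most $\zeta+24E_2$. The route $Y'$ is one of them. Choose one, $Y_2$, that follows $X$ for the longest initial segment. If it follows $X$ up to $s$, then $\gamma(a)\le\gamma(s)+26E_2$, and (9) holds.

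Otherwise $Y_2$ first deviates at some $x<s$. Take the response $R$ at $x$, where $T_1$ follows $Y_2$, and $T_2$ follows $X$ to $s$ and then $K$.

Suppose that $R$ avoids $s$, so that $T_2$ sees the weight $U_s$. Follow $X$ to $x$, then $R$ to its first node $y''$ on $K$ or beyond $b$, and then $K$ if $y''\le b$. With switch node $y''>s$, this route costs at most $X[a,s)+\rho+E(a,y'')$ by (8). By (13) and (11), it costs at most $\zeta+24E_2$, contrary to the choice of $Y_2$.

Hence $R$ visits $s$. Follow $X$ to $x$, then $R$ to its first node $y''$ on the suffix of $Y_2$ or beyond $b$, and then $Y_2$ if $y''\le b$. With switch node $y''\ge s$, this route costs at most $\zeta+50E_2$ by (8) and (11). It passes through $s$, and by (7) its part before $s$ costs at least $X[a,s)-E_2$. Therefore $\gamma(s)\ge X[a,b]-\zeta-51E_2$. Together with (10), this proves (9).

*Step 4: summation.* Repeated use of Step 3 gives nodes $a_0<a_1<\dots<a_r\le b$ such that, with $a_{r+1}=b+1$,
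$$\gamma(a_0)\le53\sum_{i=0}^rE(a_i,a_{i+1}).$$
We have $a_i^+\le a_{i+1}$ for $i\le r$, so every stage lies in at most two of the intervals $[a_i,a_{i+1}^+)$. Also $\gamma(a_0)\ge X[a_0,b]-\kappa$, as we see by taking $Y_0$ with its second node as switch node. Thus
$$X[a_0,b]-\kappa\le53\Big(A[a_0,b]+2\varepsilon X[a_0,b]+4\big(\Phi_{a_0}-\Phi_{(b+1)^+}\big)\Big).$$
Since $106\varepsilon\le1/2$ and $f(a_0,b]\le X[a_0,b]$, the result follows. □

**Proof of Theorem 1:** Fix a scenario $w$, and let $X^*$ be the path of $\pi^*$ under the scenario $w^+$ determined by $X$. With all costs taken under $w^+$, the regret of $X$ is at most $X[1,n]-X^*[1,n]+\Gamma/2$. The path $X^*$ pays the toll of every node it visits. So $X[1,n]-X^*[1,n]$ is at most $A[1,n]$ plus the tolls of the free nodes that $X^*$ avoids.

Cut $X^*$ at the nodes of $X$. Apply Proposition 3 to each piece that passes over a free node, with $a_0$ its first node and $b$ the last free node that it passes over. By Lemma 2, the slacks of these pieces sum to at most $\Gamma$. The intervals $[a_0,b]$ are disjoint, and every stage lies in at most two of the intervals $[a_0,(b+1)^+)$. The avoided free tolls therefore sum to $O(\Gamma+A[1,n])$.

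By Lemma 3, the regret of $X$ is $O(Nd\,\Gamma)$ for the rounded costs. For the original weights it is at most $\delta\,(O(Nd\,\Gamma)+n)=O(N\log2N)\,Z^*$. □

Sections 4–6 use no property of interval graphs other than (C1)–(C3). In any acyclic digraph, these properties are obtained by taking reduced costs with respect to the distances to the sink under the smallest costs. This gives the following extension.

**Corollary 2.** *Consider an acyclic digraph with a source and a sink that is reachable from all $n$ nodes. Each node has an explicit list of integer cost vectors for its outgoing arcs, containing a componentwise smallest and a componentwise largest vector. A scenario selects one vector from each list, and that vector is revealed on arrival at the node. The min-max regret over deterministic policies for travelling from the source to the sink can be approximated as in Corollary 1.*

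## 7 Conclusions

Allowing decisions to react to announced weights changes the complexity of min-max regret on interval graphs. Explicit scenario sets become tractable, while Cartesian products lead to a PSPACE-complete problem. For the latter, the best policy can be matched within a factor $O(\log n\log\log n)$ in polynomial time and within a constant factor in quasi-polynomial time. The constants and the exponent of the running time are large, and we have not tried to optimize them.

We do not know whether a constant factor is possible in polynomial time. The only non-constant loss in our proof comes from distributing the timed scouts over several followers. In the other direction, Proposition 2 uses large numbers and does not exclude an approximation scheme.
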